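# Preemptive scheduling with rejection: beyond the ratio $e/(e-1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preemptive scheduling on an arbitrary number of unrelated machines, where jobs may be rejected and the goal is to minimize the makespan plus the total rejection penalty. Hoogeveen, Skutella & Woeginger gave an approximation algorithm with ratio $e/(e-1)\approx1.58$, which is best possible relative to their linear program. We obtain a deterministic $(7/5+\varepsilon)$-approximation algorithm for every $\varepsilon>0$. It rounds a parametric relaxation whose integrality gap we place between $(1+\sqrt3)/2\approx 1.366$ and $7/5$. For restricted assignment, the gap is exactly $(1+\sqrt3)/2$. For preemptive open shops with rejection, we give a randomized algorithm with expected ratio $3/2$.

**Key words.** scheduling – preemption – rejection – approximation algorithm – linear programming – integrality gap

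## 1. Introduction

We are given machines $M_1,\dots,M_m$ and jobs $J_1,\dots,J_n$. Job $J_j$ needs time $p_{ij}$ if it runs entirely on $M_i$, and it can be rejected at a penalty $e_j\ge0$. Accepted jobs may be interrupted and moved between machines. At any moment, a machine works on at most one job and a job occupies at most one machine. The cost of a schedule is its makespan plus the penalties of the rejected jobs. With $m$ part of the input, this is the problem $R\,|\,pmtn\,|\,\mathrm{Rej}+C_{\max}$. The case $p_{ij}\in\{p_j,\infty\}$ is called *restricted assignment*. In the open shop problem $O\,|\,pmtn\,|\,\mathrm{Rej}+C_{\max}$, an accepted job must instead spend time $p_{ij}$ on every machine $M_i$.

Makespan minimization with rejection was introduced by Bartal, Leonardi, Marchetti-Spaccamela, Sgall & Stougie [2], and the area is surveyed by Shabtay, Gaspar & Kaspi [9]. Davies, Guruswami & Ren [3] recently studied the trade-off between makespan and the number of rejected jobs on unrelated machines without preemption.

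**Approximability.** Hoogeveen, Skutella & Woeginger [5] proved that both of our problems are APX-hard, the first even for restricted assignment. They gave deterministic $e/(e-1)$-approximation algorithms, and they showed that this ratio equals the integrality gap of their relaxation. To our knowledge, these guarantees have not been improved since. Table 1 lists our results.

**Table 1.** Performance guarantees when $m$ is part of the input

| | Previous [5] | This paper |
|---|---|---|
| Unrelated machines | $1.582$ | $7/5+\varepsilon$, deterministic |
| Restricted assignment | $1.582$ | $(1+\sqrt3)/2+\varepsilon$, deterministic |
| Open shop | $1.582$ | $3/2$ in expectation, randomized |

**Techniques.** Following Lenstra, Shmoys & Tardos [8], we guess the makespan and match the fractional jobs of an extreme point to distinct machines. As in [5], a random threshold balances makespan against penalties. The obstacle is that a job may be matched to a machine that is too slow to finish it cheaply. Our main new step lets such jobs pool their capacity on a second, faster machine. The job that loses out when a pool is rounded is compensated at all larger values of the threshold.

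The open shop algorithm uses sampling with alteration, as in Bansal, Korula, Nagarajan & Srinivasan [1]. Its analysis tracks the distribution of the remaining capacity, an idea familiar from online contention resolution (see Jiang, Ma & Zhang [6]).

**Organization of the paper.** Unrelated machines are treated in Section 2 and open shops in Section 3. Section 4 bounds the integrality gap of our relaxation from below.

## 2. Unrelated machines

We may assume that all $p_{ij}$ are positive, since a job with a zero processing time can be accepted for free. Let $x_{ij}$ be the fraction of $J_j$ placed on $M_i$; the variable is omitted if $p_{ij}=\infty$. We call $\sum_jp_{ij}x_{ij}$ the *load* of $M_i$ and $\sum_ip_{ij}x_{ij}$ the *length* of $J_j$. If all loads and lengths are at most $C$, then a preemptive schedule of makespan at most $C$ can be built in polynomial time (Lawler & Labetoulle [7]).

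For a fixed $T>0$, let $\Pi(T)$ be the value of the linear program

$$
\begin{aligned}
\min\quad&\textstyle\sum_j e_jz_j\\
\text{s.t.}\quad&\textstyle\sum_jp_{ij}x_{ij}\le T&&\text{for all } i,\\
&\textstyle\sum_ip_{ij}x_{ij}\le T(1-z_j)&&\text{for all } j,\\
&\textstyle\sum_ix_{ij}+z_j=1&&\text{for all } j,\\
&x,z\ge0 .
\end{aligned}\tag{1}
$$

It strengthens the relaxation of [5] by the factor $1-z_j$ in the length constraints. Every schedule of makespan at most $T$ has penalty at least $\Pi(T)$. Hence
$$\mathrm{LB}=\inf_{T>0}\,(T+\Pi(T))$$
is a lower bound on the optimal cost. The *integrality gap* is the supremum, over all instances, of the optimal cost divided by LB.

Until further notice we fix $T$ and scale times and penalties so that $T=1$. Machine $M_i$ is *fast* for $J_j$ if $p_{ij}\le1$, and *slow* otherwise. The *support* of $J_j$ consists of the machines with $x_{ij}>0$. We write $s_j$ for the total fraction of $J_j$ on slow machines.

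**Lemma 1.** *In polynomial time one can compute $x,z\ge0$ with $\sum_ix_{ij}+z_j=1$ for all $j$, with all loads at most $1$, and with $\sum_je_jz_j\le\Pi(1)$, together with a partition of the jobs into four classes.*

- *A **complete** job has $z_j=0$ and length at most $1$.*
- *A **lost** job has $z_j\ge5/7$.*
- *A **simple** job has $z_j>0$ and a fast **home** machine $h(j)$. After adding the missing fraction $z_j$ on $h(j)$, its length is at most $1$.*
- *A **shared** job has $z_j>0$, length exactly $1-z_j$, and $s_j>2/7$. Its support contains exactly one fast machine $f(j)$. It has a slow **home** machine $h(j)$ with*
$$p_{h(j),j}\le P_j:=\frac1{s_j}\sum_{i\text{ slow}}p_{ij}x_{ij}.$$

*All homes are distinct, and the arcs $f(j)\to h(j)$ of the shared jobs form a forest directed away from its roots. For restricted assignment, there are no shared jobs and all lost jobs have $z_j=1$.*

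*Proof.* Compute an optimal vertex of (1). Suppose that some job has $0<s_j\le2/7$ and exactly one fast machine in its support. We *pin* it: we fix all its $x$-variables except the one on that fast machine, and we delete its length constraint. The current solution stays feasible. We compute a new optimal vertex and repeat until no unpinned job qualifies.

There are at most $n$ rounds. After scaling (1) to integer coefficients, each round multiplies a common denominator of the solution by a subdeterminant of the constraint matrix. Encoding lengths therefore stay polynomial. Completing a pinned job on its fast machine gives length at most $(1-z_j)+z_j=1$, where $z_j$ is taken at the moment of pinning.

In the final vertex, jobs with $z_j=0$ are complete. A job whose unfixed $x$-variables all vanish has $z_j=1$ or $z_j=1-s_j\ge5/7$, and we declare it lost.

For every other job, let $V_j$ be the space of perturbations $v$ of its positive unfixed $x$-variables. If the job is unpinned, has $s_j>0$, and has a tight length constraint, we also require $\sum_i(p_{ij}-1)v_i=0$. Small perturbations in $V_j$, with $z_j$ adjusted accordingly, preserve all constraints of $J_j$. Since we are at a vertex, the linear map from $\bigoplus_jV_j$ to the vector of load changes is injective. Choose a basis of each $V_j$, and take a nonzero term in the expansion of a nonzero maximal minor of this map. It assigns to each job $\dim V_j\ge1$ machines on which the job has positive unfixed variables, and it assigns no machine twice.

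A job that receives a fast machine takes it as its home and is simple. Now suppose that $J_j$ receives only slow machines. Then it is unpinned, and its length constraint forces a fast machine into its support. So $\dim V_j$ is one less than the size of the support. It follows that the length constraint is tight, that the fast machine is unique, and that $J_j$ has received all slow machines of its support. As the job was not pinned, $s_j>2/7$. We declare it shared, and its home is the slow machine of its support with the smallest processing time.

The arcs $f(j)\to h(j)$ have distinct heads, so all cycles are directed and disjoint. On each cycle, move the home of every job $J_j$ to $f(j)$. This permutes the homes and makes these jobs simple.

Finally, for restricted assignment a job with $p_j>1$ has $z_j=1$ in (1). No support contains a slow machine, so no job is pinned or shared. $\square$

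For $\theta\ge0$, a *$\theta$-solution* accepts all complete jobs, rejects all lost jobs, and decides on the others subject to the following rules.

- An accepted simple job adds the fraction $z_j$ on its home.
- An accepted shared job adds a fraction $\zeta_j\in[0,z_j]$ with $P_j\zeta_j\le\theta$ on its home, and it adds $z_j-\zeta_j$ on $f(j)$.
- A rejected shared job releases its fraction on $f(j)$. All other fractions $x_{ij}$ remain booked, whether they are used or not.
- The booked load of every machine, including the additions, is at most $1+\theta$.

An accepted shared job has length at most $(1-z_j)+\theta+z_j$. Thus a $\theta$-solution yields a schedule of makespan at most $1+\theta$.

**Lemma 2.** *For $0<\varepsilon\le1$ and $0\le\theta\le2$, one can compute a schedule of makespan at most $1+\theta+2\varepsilon$ whose penalty is at most that of every $\theta$-solution. The running time is polynomial in the input size and $1/\varepsilon$.*

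*Proof.* Rounding all $\zeta_j$ down to multiples of $\varepsilon/n$ raises each load by at most $\varepsilon$. So we restrict every job to these $O(n/\varepsilon)$ options and allow load $1+\theta+\varepsilon$. The booked load of a machine consists of a fixed part and at most $n$ nonnegative contributions that depend on the options. Round these contributions down to multiples of $\varepsilon/n$, which underestimates the load by at most $\varepsilon$.

Now process the forest from the leaves upwards. For each machine and each option of the job whose home it is, if any, compute the least penalty incurred below that machine. Given the tables of the successors, this is a multiple-choice knapsack problem with integer capacity $O(n/\varepsilon)$, which dynamic programming solves. $\square$

It remains to prove that a cheap $\theta$-solution exists. The following random construction serves only this purpose and is not executed by the algorithm.

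Let $L$ be a large integer, and put $\eta=4/(5L)$ and $\theta_t=t\eta$. For $t=0,\dots,L-1$ we construct a random $\theta_t$-solution, in which $J_j$ is accepted with probability $a_j(t)$. A simple job is accepted exactly if $z_j\le\theta_t$.

For a shared job, abbreviate $x_j=x_{f(j),j}$ and $p_j=p_{f(j),j}$, and set
$$
\tau_j(t)=\eta\sum_{t'<t}\Big(1-\frac{a_j(t')}2\Big),\qquad
N_j(t)=\max\Big\{x_j,\;x_j+z_j-\frac{\tau_j(t)}{P_j}\Big\}. \tag{2}
$$
If the job is accepted in step $t$, its total fraction on $f(j)$ is $N_j(t)$. The corresponding $\zeta_j$ satisfies $P_j\zeta_j\le\tau_j(t)\le\theta_t$.

The *children* of $M_i$ are the shared jobs with $f(j)=i$. Its *resident* is the job with $h(j)=i$. A machine without one is treated as having a resident that is always accepted and adds no load. Every child holds two deterministic *claims* $X_j^0(t)\ge X_j^1(t)$, both initially $x_j$. The first applies if the resident is rejected, and the second if it is accepted.

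In step $t$ we treat the machines from the roots downwards. Consider a machine whose resident is accepted with probability $\alpha=\alpha(t)$, and omit the argument $t$. For $c\in\{0,1\}$, let $\xi^c_j=\min\{1,X^c_j/N_j\}$ for each child. Write the vector $\xi^c$ as the mean of a random vertex of the polytope
$$
\Big\{\xi:\ 0\le\xi_j\le1\text{ for all children},\ \ \sum_jp_jN_j\xi_j=\sum_jp_jN_j\xi_j^c\Big\}.
$$
Let $\pi_j^c$ be the probability that coordinate $j$ is fractional. A vertex has at most one fractional coordinate, so $\sum_j\pi^c_j\le1$. Define
$$
b_j^0=(1-\alpha)\min\{1,\pi_j^0/\xi_j^0\},\qquad b_j^1=\alpha\min\{1,\pi_j^1/\xi_j^1\}.
$$

We draw the vertex for $c=1$ if the resident is accepted, and for $c=0$ otherwise. Children with coordinate $1$ become *candidates*, and the others are rejected. Given $c$, a child is a candidate with probability at least $\max\{0,\xi^c_j-\pi_j^c\}$. Since $\xi_j^c\ge x_j/N_j$, its overall probability of being a candidate is at least $(1-b_j^0-b_j^1)x_j/N_j$.

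If $X_j^1\ge N_j$, the child is always a candidate and we always accept it. Otherwise we discard the candidate with a suitable independent probability, so that exactly
$$
a_j(t)=(1-b_j^0-b_j^1)\,x_j/N_j. \tag{3}
$$
Finally, we raise the claims:
$$
X_j^1(t+1)=X_j^1+\frac{\eta}{p_j}\cdot\frac{\alpha\pi_j^1}{2},\qquad
X_j^0(t+1)=X_j^0+\frac{\eta}{p_j}\Big(\frac{\alpha\pi_j^1}{2}+(1-\alpha)\pi_j^0\Big). \tag{4}
$$
This preserves $X_j^0\ge X_j^1\ge x_j$.

**Lemma 3.** *Step $t$ always produces a $\theta_t$-solution.*

*Proof.* Only the loads need checking. The accepted children of a machine contribute at most $\sum_jp_jX_j^c(t)$. Let $S=\frac\eta2\sum_{t'<t}\alpha(t')$. By (4),
$$
\sum_jp_j\big(X_j^0(t)-x_j\big)\le\theta_t,\qquad \sum_jp_j\big(X_j^1(t)-x_j\big)\le S .
$$
The first inequality settles the case of a rejected resident. By the second, it suffices that an accepted resident adds at most $\theta_t-S$. A shared resident $J_j$ adds at most $\tau_j(t)=\theta_t-S$. A simple resident $J_j$ adds at most $z_j$. It was accepted only in steps with $\theta_{t'}\ge z_j$, so $S\le\theta_t-z_j$. $\square$

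To bound the rejection probabilities we need an elementary inequality. For $\lambda\ge0$ let
$$
\Omega(\lambda)=\tfrac12\ln(2e^\lambda-1),\qquad \omega(\lambda)=\Omega'(\lambda)=\frac1{2-e^{-\lambda}} .
$$
Then $\Omega(0)=0$, and $\omega$ is decreasing with values in $[1/2,1]$.

**Lemma 4.** *Let $0<k<1$, $K=(1+k)(1+2k)$, $u\ge0$, and $0\le\lambda\le\ell=\ln(1+u)$. Then*
$$
e^{\lambda/K}-1+\frac{\Omega(\ell)-\Omega(\lambda)}{1+k}\ \ge\ H(u):=\frac{5.6\,(1-k)\,u}{7+2u}-0.12\,u. \tag{5}
$$

*Proof.* Put $v=e^\lambda-1$. We first show that
$$
(1+v)^{1/K}-1\ge H(v). \tag{6}
$$
With $\kappa=0.68-0.8k$ we have $H(v)\le\kappa v/(1+2v/7)$, so we may assume $\kappa>0$. The tangent bounds $k^3\ge k/3-2/27$ and $k^3\ge(3k-1)/4$ give, respectively,
$$
\begin{aligned}
K\kappa&=0.68+1.24k-1.04k^2-1.6k^3\le0.8+0.71k-1.04k^2<1,\\
(K-1)\kappa&=2.04k-1.04k^2-1.6k^3\le0.4+0.84k-1.04k^2<0.57<4/7 .
\end{aligned}
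$$
Therefore
$$
\frac{d}{dv}\,K\ln\Big(1+\frac{\kappa v}{1+2v/7}\Big)
=\frac{K\kappa}{(1+\frac27v)(1+(\frac27+\kappa)v)}
\le\frac{K\kappa}{1+(\frac47+\kappa)v}\le\frac1{1+v},
$$
and integration proves (6).

Next, let
$$A(u)=\frac{5.6u}{7+2u},\qquad \Delta(u)=\tfrac12\ln(1+2u)-A(u)+0.12u.$$
In the variable $y=1+2u$,
$$
\frac{d\Delta}{dy}=\frac1{2y}+0.06-\frac{19.6}{(y+6)^2}.
$$
This has the sign of the cubic $(25+3y)(y+6)^2-980y$, which has one root in each of $(-\infty,0)$, $(2,3)$ and $(5,5.5)$. We draw three conclusions.

- $\Delta$ is increasing for $0\le u\le1/2$.
- For $1/2\le u\le1$ we have $\Delta(u)\ge\min\{\Delta(1/2),\Delta(1)\}>0.04$.
- For $u\ge1$ we have $\Delta(u)>0$. Indeed, the minimum has $y\in(5,5.5)$, where $d\Delta/dy>-0.012$, and the value at $y=5$ exceeds $0.026$.

*Case 1: $u\le1/2$ or $k\ge1/5$.* By (6), it suffices to show $(1+k)H'(w)\le1/(1+2w)$ for $0\le w\le u$ and to integrate from $v$ to $u$. With $y=1+2w$, the claim reads
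$$
\frac{39.2(1-k^2)}{(y+6)^2}-0.12(1+k)\le\frac1y .
$$
The left side decreases in $k$. For $w\le1/2$, the inequality at $k=0$ says that $\Delta$ is increasing. At $k=1/5$ it becomes
$$37.632\,y\le(1+0.144y)(y+6)^2.$$
The right side is convex, with tangent $3.672+37.44y$ at $y=3$. This settles $y\le19$. For $y>19$, we already have $0.144(y+6)^2>37.632$.

*Case 2: $u>1/2$ and $k<1/5$.* Let $\sigma=\Omega(\lambda/K)$. Then $e^{\lambda/K}-1=(e^{2\sigma}-1)/2\ge\sigma+\sigma^2$, and concavity gives $\Omega(\lambda)\le K\sigma$. So the left side of (5) is at least
$$
\frac{\Omega(\ell)}{1+k}+\sigma^2-2k\sigma\ \ge\ \frac{\Omega(\ell)}{1+k}-k^2 .
$$
Subtracting $H(u)$ and multiplying by $1+k$ gives
$$
\Delta(u)+0.12uk+k^2\big(A(u)-1-k\big).
$$
For $u\le1$ we have $A(u)\ge0.35$, and this expression is at least $0.04-0.85/25>0$. For $u\ge1$ we have $A(u)\ge0.62$, and it is at least $0.12k-0.58k^2\ge0$. $\square$

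From here on, constants hidden in $O(\cdot)$ may depend on the instance and on $x,z$, but not on $\eta$ or $t$.

**Lemma 5.** *Every job satisfies*
$$
\eta\sum_{t=0}^{L-1}\big(1-a_j(t)\big)\le\frac{28}{25}\,z_j+O(\eta).
$$

*Proof.* Call the left side $R$. It is $0$ for a complete job, at most $z_j+\eta$ for a simple job, and $\frac45\le\frac{28}{25}z_j$ for a lost job.

Now consider a shared job and drop its index. Let $t^*\ge1$ be the first step with $X^1\ge N$, or $t^*=L$ if there is none. Claims never decrease and $N$ never increases, so the job is always accepted from step $t^*$ on. Put
$$
u=z/x,\qquad k=p/P\in(0,1),\qquad \ell_t=\ln\big(N(t)/x\big),\qquad \ell^*=\ell_{t^*},
$$
and let $K$ be as in Lemma 4. The $\ell_t$ are nonnegative and decrease from $\ell_0=\ln(1+u)$ in steps of size $O(\eta)$. For $t<t^*$ define
$$
g_t=\frac{\eta\,a(t)}{Px},\qquad \beta_t^c=\frac{\eta\,b^c(t)}{PN(t)},\qquad \mu_t=\frac{g_t}{2\omega(\ell_t)} .
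$$

Since $N(t^*-1)>x$, definition (2) gives $\tau(t^*)\le P(x+z-N(t^*))+\eta$. Also $R=\tau(t^*)-\frac\eta2\sum_{t<t^*}a(t)$. Hence
$$
R\le Pz-Px\,\Gamma+\eta,\qquad\text{where}\quad \Gamma=e^{\ell^*}-1+\sum_{t<t^*}\omega(\ell_t)\mu_t. \tag{7}
$$

We bound $\Gamma$ from below. By (3), we have $g_t+\beta_t^0+\beta^1_t=\eta/(PN(t))$. Since $\mu_t=g_t(1-e^{-\ell_t}/2)$, definition (2) yields
$$
\ell_t-\ell_{t+1}\le\frac{\eta\,(1-a(t)/2)}{PN(t)}+O(\eta^2)=\mu_t+\beta_t^0+\beta_t^1+O(\eta^2). \tag{8}
$$

If $\beta_t^c>0$, then $X^c(t)<N(t)$ and so $\xi^c=X^c(t)/N(t)$. Thus (4) implies
$$
X^0(t+1)\ge X^0(t)\Big(1+\frac{\beta_t^0}{k}\Big),\qquad X^1(t+1)\ge X^1(t)\Big(1+\frac{\beta_t^1}{2k}\Big).
$$
Let $r<t^*$ be the last step with $\beta_r^0>0$, if there is one. Take logarithms, and use $X^0(r)<N(r)$ and $X^1(t^*-1)<N(t^*-1)$. This gives
$$
\sum_{t<t^*}\beta_t^0\le k\ell_r+O(\eta),\qquad \sum_{t<t^*}\beta_t^1\le2k\ell^*+O(\eta). \tag{9}
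$$

Let $W_t=\sum_{t\le t'<t^*}\mu_{t'}$ for $t\le t^*$. If $t>r$, or if $r$ does not exist, then summing (8) and using (9) gives
$$
W_t\ge\ell_t-(1+2k)\ell^*-O(\eta).
$$
For $t\le r$ we have the two bounds
$$
W_t\ge\ell_t-k\ell_r-(1+2k)\ell^*-O(\eta),\qquad W_t\ge W_{r+1}\ge\ell_r-(1+2k)\ell^*-O(\eta),
$$
and we add $k$ times the second to the first. Since $W_t\ge0$ and $\ell_t\ge 0$, in all cases
$$
(1+k)W_t\ge\max\{0,\ell_t-K\ell^*\}-O(\eta). \tag{10}
$$

Write $\omega_t=\omega(\ell_t)$ and $\omega_{-1}=0$. Then
$$\sum_{t<t^*}\omega_t\mu_t=\sum_{t<t^*}(\omega_t-\omega_{t-1})W_t.$$
The coefficients on the right are nonnegative and sum to at most $1$. Insert (10) and sum by parts again. Up to $O(\eta)$, the result is a Riemann sum for $\frac1{1+k}\int_\lambda^{\ell_0}\omega$, where $\lambda=\min\{K\ell^*,\ell_0\}$. By Lemma 4,
$$
\Gamma\ge e^{\lambda/K}-1+\frac{\Omega(\ell_0)-\Omega(\lambda)}{1+k}-O(\eta)\ge H(u)-O(\eta). \tag{11}
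$$

Finally, we use the properties of a shared job. Its length satisfies $Ps+px=s+x$, so
$$\frac1P=1-(1-k)\frac{x}{s+x}.$$
From $s>2/7$ and $s+x+z=1$ we get $x/(s+x)\le5/(7+2u)$. Therefore
$$
u\Big(1-\frac{1.12}{P}\Big)=u\Big(1.12\,(1-k)\frac{x}{s+x}-0.12\Big)\le H(u).
$$
Together with (7) and (11), this gives $R\le Pz-z(P-1.12)+O(\eta)=1.12\,z+O(\eta)$. $\square$

Choose $t$ uniformly from $\{0,\dots,L-1\}$. The mean of $1+\theta_t$ is below $7/5$. Since $L\eta=4/5$, Lemma 5 shows that $J_j$ is rejected with probability at most $\frac75z_j+O(\eta)$. For sufficiently small $\eta$, there is hence a $\theta$-solution with $\theta\le4/5$ and
$$
1+\theta+\text{penalty}\ \le\ \tfrac75\big(1+\Pi(1)\big)+\varepsilon .
$$

A $\theta$-solution remains one when $\theta$ increases. So it suffices to apply Lemma 2 to all multiples of $\varepsilon$ up to $4/5+\varepsilon$. After undoing the scaling, we obtain a schedule of cost at most
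$$
\tfrac75\big(T+\Pi(T)\big)+4\varepsilon T. \tag{12}
$$

If an optimal schedule accepts any job, its makespan $C^*$ lies between the smallest processing time and the sum of all finite processing times. We try all powers of $1+\varepsilon$ needed to cover this range. One of them satisfies $C^*\le T\le(1+\varepsilon)C^*$, and for it $\Pi(T)$ is at most the penalty of the optimal schedule. We also try rejecting all jobs. Rescaling $\varepsilon$ gives our main result.

**Theorem 1.** *For every $\varepsilon>0$, there is a deterministic $(7/5+\varepsilon)$-approximation algorithm for $R\,|\,pmtn\,|\,\mathrm{Rej}+C_{\max}$. Its running time is polynomial in the input size and $1/\varepsilon$.* $\square$

Since (12) holds for every $T$ and for arbitrarily small $\varepsilon$, it also bounds the quality of LB.

**Corollary 1.** *The integrality gap of the parametric relaxation (1) is at most $7/5$.* $\square$

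For restricted assignment, Lemma 1 leaves no shared jobs, and lost jobs have $z_j=1$. Let $d=\sqrt3-1$ and draw $\theta$ uniformly from $[0,d]$. Accepting exactly the jobs with $z_j\le\theta$ gives a $\theta$-solution. Its expected cost is at most $1+d/2+\Pi(1)/d$, and
$$1+\frac d2=\frac1d=\frac{1+\sqrt3}2.$$
Only the thresholds $0,z_1,\dots,z_n$ need to be tried, and $T$ is enumerated as before.

**Theorem 2.** *For restricted assignment, the integrality gap of (1) is at most $(1+\sqrt3)/2$, and for every $\varepsilon>0$ there is a deterministic polynomial time $((1+\sqrt3)/2+\varepsilon)$-approximation algorithm.* $\square$

## 3. Open shops

In a preemptive open shop, the optimal makespan equals the largest machine load or job length, and an optimal schedule can be found in polynomial time (Gonzalez & Sahni [4]). In this section, randomized algorithms may draw real numbers from continuous distributions.

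We try all possible values $\Lambda$ of the largest accepted job length, including $0$, and reject the longer jobs. For the remaining jobs, we minimize $T+\sum_je_j(1-y_j)$ subject to $T\ge\Lambda$, $0\le y_j\le1$, and $\sum_jp_{ij}y_j\le T$ for all $i$. For the correct $\Lambda$, this value plus the penalties already paid is at most the optimal cost. The case $\Lambda=0$ is trivial. Otherwise we scale to $T=1$, so that $\sum_ip_{ij}\le1$ for every remaining job.

**Lemma 6.** *Let $0\le w_j\le1$ for all remaining jobs, let $d>0$, and let $\theta$ be uniform on $[0,d]$. There is a randomized polynomial time procedure that accepts $J_j$ with probability at least $w_j\big(1-(1-w_j)/d\big)$ and always gives $M_i$ load at most $\theta+\sum_jp_{ij}w_j$.*

*Proof.* Every machine has a counter $\sigma_i$, initially $\theta$. We process the jobs one by one. A job with $w_j=0$ is rejected and a job with $w_j=1$ is accepted, with no change to the counters. For any other job, toss an independent coin that shows heads with probability $w=w_j$. Every machine with $p=p_{ij}>0$ acts as follows.

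1. On tails, it raises $\sigma_i$ by $pw$.
2. On heads with $\sigma_i\ge p(1-w)$, it lowers $\sigma_i$ by $p(1-w)$.
3. On heads with $\sigma_i<p(1-w)$, it vetoes the job and multiplies $\sigma_i$ by $w/(1-w)$.

The job is accepted if the coin shows heads and no machine vetoes.

The counters stay nonnegative, and rule 3 leaves a value below $pw$. By induction, the load of $M_i$ plus $\sigma_i$ is at most $\theta+\sum_jp_{ij}w_j$, where the sum runs over the jobs processed so far. This proves the load bound.

We claim that every counter always has a density bounded by $1/d$. This holds initially. In an update, rule 2 contributes density at most $w/d$. Rule 1 contributes at most $(1-w)/d$, and only on $[pw,\infty)$. Rule 3 contributes at most $\frac wd\cdot\frac{1-w}{w}$, and only on $[0,pw)$. The claim follows. Given heads, a veto therefore has probability at most $\sum_ip_{ij}(1-w)/d\le(1-w)/d$. $\square$

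Let $\psi(y)=y(y-\frac14)$. We draw $r\in[\frac12,1]$ from the distribution with an atom of mass $9/14$ at $1$ and with density $3\psi(r)/(2r-\frac14)^2$ on $[\frac12,1)$. This density integrates to $5/14$. We then apply Lemma 6 with
$$w_j=\min\{1,y_j/r\},\qquad d=1-\frac1{4r}.$$

All loads and accepted job lengths are at most $1/r+\theta$. Integration gives $\mathbb E[1/r]=\frac12+\frac34\ln\frac73$. So the expected makespan is at most
$$
\tfrac12+\tfrac78\,\mathbb E[1/r]<1.494 .
$$

Given $r$, a job with $y_j=y$ is accepted surely if $y\ge r$, and with probability at least $\psi(y)/\psi(r)$ otherwise. Its overall acceptance probability is thus at least
$$
G(y)=\Pr[r\le y]+\psi(y)B(y),\qquad\text{where}\quad B(y)=\mathbb E\big[\mathbf 1_{r>y}/\psi(r)\big].
$$
For $\frac12\le y<1$ we have
$$
B(y)=\frac67+\int_y^1\frac{3\,dr}{(2r-\frac14)^2}=\frac3{2\psi'(y)},
$$
and so $G'(y)=\psi'(y)B(y)=\frac32$. Since $G(\frac12)=\frac14$ and $G(1)=1$, we get $G(y)=(3y-1)/2$ on $[\frac12,1]$. For $y<\frac12$,
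$$
G(y)=2\psi(y)=\frac{3y-1}2+2\Big(y-\frac12\Big)^2 .
$$
Every job is therefore rejected with probability at most $\frac32(1-y_j)$.

**Theorem 3.** *There is a randomized polynomial time algorithm for $O\,|\,pmtn\,|\,\mathrm{Rej}+C_{\max}$ whose expected cost is at most $3/2$ times the optimum.* $\square$

## 4. Negative results

We now show that the gap bound of Theorem 2 is exact and that the bound of Corollary 1 is within $0.034$ of the truth.

**Theorem 4.** *The integrality gap of the parametric relaxation (1) is at least $(1+\sqrt3)/2$, even if every job can run on only one machine.*

*Proof.* Fix a rational $d\in(0,1)$ and a positive integer $q$. Machine $M_0$ has one job of size $1$ and penalty $2$. For $i=1,\dots,q$, machine $M_i$ has a job of size $di/q$ and penalty $2$, and a *cheap* job of size $1$ and penalty $d/q$.

Every schedule costs at least $1+d$. This is clear if a job of penalty $2$ is rejected. Otherwise, let $i$ be the largest index whose cheap job is accepted, with $i=0$ if there is none. The makespan is at least $1+di/q$, and the penalty is at least $d(q-i)/q$.

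For $T=1$, program (1) has a solution with $z_j=di/q$ for the cheap job of $M_i$ and $z_j=0$ for all other jobs. Hence
$$\mathrm{LB}\le1+\frac{d^2(q+1)}{2q}.$$
As $q\to\infty$ and $d\to\sqrt3-1$, the ratio of the two bounds tends to $(1+\sqrt3)/2$. $\square$

We do not know whether the integrality gap equals $(1+\sqrt3)/2$ for arbitrary unrelated machines.
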